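\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\AA{\mathcal{A}}
\def\BB{\mathcal{B}}
\def\FF{\mathcal{F}}
\def\NN{\mathcal{N}}
\def\TT{\mathcal{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{The Critical Order of the Differential Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Differential Neural Tangent Kernel (DNTK) of Jin and Wu is defined on linear differential operators of all orders, but its infinite width limit is taken one operator at a time. We ask up to which order a network of width $n$ is described by this limit, and find sharp thresholds at every depth $L$. For tanh and sigmoid networks, the ratio of the finite to the infinite width DNTK on an $m$th directional derivative is $\Phi((\log n-m)/\sqrt m)+o(1)$, where $\Phi$ is the normal distribution function. The critical order is therefore $\log n$, whatever the depth. For sine networks with uniform phases, each further layer contributes an iterated logarithm: the critical order for homogeneous operators is $\log n\cdot\log\log n\cdots\log_{L-1}n$. In these networks, the positivity of the limit passes to finite width with a constant that is uniform over all operators exactly up to a fraction of this order. The fraction is $1/2$ for $L=2$ and $2/\pi$ for every $L\ge3$.
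\end{abstract}

\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{Raissi} solve a differential equation by minimizing its residual at collocation points. Much of the theory of their training rests on the neural tangent kernel (NTK) \cite{Jacot,WangYu} and proceeds in two steps. One first proves that the infinite width kernel is positive definite. One then proves that the kernel of the actual network is close enough to the limit to inherit this property; see, e.g., \cite{Gao,Lyu}.

Jin and Wu \cite{JinWu} carried out the first step in great generality. Their Differential Neural Tangent Kernel (DNTK) is a single kernel on pairs consisting of a point and a linear differential operator. They computed its infinite width limit at every depth, and proved that the limit is positive definite for smooth non-polynomial activations, with no restriction on the order of the operators. Later works estimate the extreme eigenvalues for the Poisson equation \cite{JinWuEig}, and give rank criteria and finite width guarantees for two-layer networks with general linear constraints \cite{Lyu}.

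In these results the operators are fixed before the width grows. The domain of the DNTK, however, contains operators of every order, and no finite network can match the limit on all of them: its kernel has finite rank, whereas the limit has infinite rank even at a single point. This leads to the following question.
\begin{quote}
\emph{Up to which differential order does a network of width $n$ see its infinite width DNTK, and does depth change the answer?}
\end{quote}

In this work we answer the question, with sharp constants and at every depth, for two of the most common types of activation in PINNs. They behave differently. For tanh and sigmoid the critical order is $\log n$, where $n$ is the width of the first hidden layer, and further layers do not move it (Theorem \ref{T:tanh}). For sine networks with $L-1$ hidden layers it is a product of $L-1$ iterated logarithms (Theorem \ref{T:sine}). The second step of the NTK argument, if required for all operators at once, breaks down earlier by an explicit factor (Theorem \ref{T:uniform}). To the best of our knowledge, these are the first sharp width thresholds for deep networks in terms of the differential order.

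The proofs use two tools. For tanh and sigmoid we construct an algebra of divergent power series that is preserved by random layers. For the sine we write every differential operator as a superposition of evaluations at complex inputs, arranged by frequency. This shows that a finite network acts on differential operators like a band-limited version of its limit.

Section \ref{S:main} states the main results and compares them with earlier work. Sections \ref{S:tanh} and \ref{S:sine} treat the two types of activation, and the appendices contain the proofs. Throughout, the depth $L$ and the dimension $d$ are fixed, $\log_k$ is the $k$-fold iterated logarithm, and $c,C$ are positive constants that may change from line to line.

\section{The critical order}\label{S:main}

\subsection{Preliminary}

We use the network of \cite{JinWu} with bias weight one, $d_0=d$, $d_L=1$ and $L\ge2$:
\[
f^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad
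f^{(\ell+1)}(x)=\frac1{\sqrt{d_\ell}}W^{(\ell+1)}\sigma\big(f^{(\ell)}(x)\big)+b^{(\ell+1)},\qquad f=f^{(L)}.
\]
All the parameters $\theta$ are independent, and the weights are standard Gaussian. As in \cite{JinWu}, $x^\AA$ denotes the point $x\in\R^d$ marked with the operator $\AA=\sum_\alpha a_\alpha\partial^\alpha$. We always assume that some $a_\alpha(x)$ is nonzero. The DNTK is
\[
\Theta(x^\AA,y^\BB)=\langle\nabla_\theta\AA f(x),\nabla_\theta\BB f(y)\rangle,
\]
and $\Theta_\infty$ is its infinite width limit for fixed arguments. We study the ratio
\[
\rho(x^\AA)=\frac{\Theta(x^\AA,x^\AA)}{\Theta_\infty(x^\AA,x^\AA)}
\]
in the following two settings.

\begin{assumption}\label{A:tanh}
The activation is $\tanh z$ or $(1+e^{-z})^{-1}$, and the biases are standard Gaussian. We write $n=d_1$.
\end{assumption}

\begin{assumption}\label{A:sine}
The activation is $\sin z$, the biases are uniform on $[-\pi,\pi]$, and $d_1=\dots=d_{L-1}=n$.
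\end{assumption}

Assumption \ref{A:tanh} is the model of \cite{JinWu}, and $\Theta_\infty$ is then given by \cite[Theorem 1]{JinWu}. In Assumption \ref{A:sine} a hidden bias is a phase, and we draw it uniformly as for random Fourier features \cite{RahimiRecht}. The limit is then given by \eqref{E:limit} below. Sine networks are a standard choice when derivatives enter the loss \cite{Sitzmann}.

\subsection{Motivation}

The following heuristic explains the thresholds, but is not used in the proofs. In a two-layer network, an $m$th derivative puts the factor $u^{2m}$ into the contribution of a neuron with Gaussian slope $u$. The mean of $u^{2m}$ comes from $u^2\approx2m$, an event of probability about $e^{-m}$. A network with $n\ll e^m$ contains no such neuron, so its kernel is far smaller than the limit.

In a deep network a large derivative can also be built up over several layers. For tanh this is never cheaper than one steep neuron in the first layer. For the sine it is much cheaper, because a sine neuron generates harmonics of all the frequencies that it receives.

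\subsection{Main results}

Let $\Phi$ be the standard normal distribution function, and let $\partial_e=e\cdot\nabla$.

\begin{theorem}\label{T:tanh}
Let Assumption \ref{A:tanh} hold, and fix $x\in\R^d$ and a unit vector $e$. If $m$ and all the hidden widths tend to infinity, at arbitrary rates, then
\[
\rho\big(x^{\partial_e^m}\big)-\Phi\Big(\frac{\log n-m}{\sqrt m}\Big)\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}

Thus the limit is accurate when $m\le(1-\epsilon)\log n$. When $m\ge(1+\epsilon)\log n$, it overestimates the kernel by an unbounded factor, however wide the other layers are.

For the sine, put
\[
m_n=\log n\cdot\log_2n\cdots\log_{L-1}n .
\]
An operator is \emph{homogeneous of order $m$} if it contains only derivatives of order $m$, as do $\partial_e^m$ and $\Delta^{m/2}$.

\begin{theorem}\label{T:sine}
Let Assumption \ref{A:sine} hold, and fix $x\in\R^d$ and $0<\alpha<1<\alpha'<\alpha''$. There is $c>0$ such that, for every sequence of homogeneous operators $\AA$ of orders $m=m(n)$, the following hold with probability tending to one.
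\begin{itemize}
\item[(i)] If $m\le\alpha m_n$, then $|\rho(x^\AA)-1|\le n^{-c}$.
\item[(ii)] If $\alpha'm_n\le m\le\alpha''m_n$, then $\rho(x^\AA)\le n^{-c}$.
\end{itemize}
\end{theorem}

In terms of the order, the critical width is given by $\log n\sim m$ for $L=2$, and by $\log n\sim m/(\log m\cdots\log_{L-2}m)$ for $L\ge3$. So a second hidden layer already makes it subexponential.

The last theorem concerns all operators simultaneously.

\begin{theorem}\label{T:uniform}
Let Assumption \ref{A:sine} hold, and fix $x\in\R^d$ and $\alpha>0$. Put $\alpha_L=1/2$ if $L=2$ and $\alpha_L=2/\pi$ if $L\ge3$. Let $\AA$ range over all operators of order at most $\alpha m_n$. There is $c>0$ such that the following hold with probability tending to one.
\begin{itemize}
\item[(i)] If $\alpha<\alpha_L$, then $\sup_\AA|\rho(x^\AA)-1|\le n^{-c}$.
\item[(ii)] If $\alpha>\alpha_L$, then $\inf_\AA\rho(x^\AA)\le n^{-c}$.
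\end{itemize}
\end{theorem}

Let $X$ consist of $x$ marked with all partial derivatives of order at most $m$. This is a set of the kind used in Property (LI) of \cite{JinWu}. By Theorem \ref{T:uniform}, the matrix inequality $\Theta(X)\succeq\frac12\Theta_\infty(X)$ has a sharp threshold at $m\sim\alpha_Lm_n$.

\subsection{Comparison with existing results}

For regression, quantitative convergence of the NTK is proved in \cite{Arora}, and its breakdown at large depth in \cite{HaninNica}. For differential operators of fixed order, convergence is proved in \cite{WangYu,Gan,JinWu}. Lyu \cite{Lyu} gives a sufficient width for two-layer PINNs of any fixed order with bounded initialization. Singh and Singh \cite{Singh} study how input derivatives of fixed order propagate through the depth of wide networks. These works do not locate a threshold in the order.

The mechanism in a single layer is classical. It is the freezing transition of the random energy model \cite{Derrida,BBM}, and the size-biasing argument in Lemma \ref{L:first} is the one behind the sample size criterion of Chatterjee and Diaconis \cite{CD}. The case $L=2$ is close to this literature. It is also close to the observations that random Fourier features undersample high frequencies \cite{Avron}, and that sample bounds for Hermite least squares grow exponentially with the degree \cite{HD}. Our main contribution is the case $L\ge3$, where the neurons are dependent and the orders that the network reproduces can exceed any multiple of $\log n$.

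We also use the Gaussian conditioning argument familiar from \cite{Yang}, and the Mhaskar--Saff theory of weighted polynomials \cite{MS,ST}, which supplies the constants $\alpha_L$. Infinite width kernels of sine networks are studied in \cite{BK}, and the branching structure of compositional kernels in \cite{LT}.

\section{Tanh and sigmoid networks}\label{S:tanh}

In this section Assumption \ref{A:tanh} holds; the proofs are in Appendix \ref{App:tanh}. We restrict the network to the line $x+te$, and write $F_{[k]}$ for the $k$th Taylor coefficient of $F$ at $t=0$. Thus $\Theta(x^{\partial_e^m},x^{\partial_e^m})=(m!)^2|(\nabla_\theta f)_{[m]}|^2$.

A neuron in the first layer has preactivation $v+ut$, where $v$ is Gaussian with variance $1+|x|^2$. We can write $u=s\zeta+\beta v$ with $\zeta$ standard Gaussian and independent of $v$, where
\[
\beta=\frac{x\cdot e}{1+|x|^2},\qquad s^2=1-\frac{(x\cdot e)^2}{1+|x|^2}\ge\frac1{1+|x|^2}\ge\beta^2 .
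\]
Let $R=\pi/2$ for tanh and $R=\pi$ for the sigmoid, and put
\[
g_k=(\sqrt2\,s/R)^k\sqrt{k!},\qquad a=\sigma(v+ut),\qquad\tilde a=\sigma'(v+ut),\qquad M_m=\E\,\tilde a_{[m]}^2 .
\]
Let $X_j$ be the value of $\tilde a_{[m]}^2/M_m$ at the $j$th neuron.

\begin{lemma}\label{L:first}
\begin{itemize}
\item[(i)] We have $\sup|\sigma^{(k)}|\le Ck!R^{-k}$, $\E a_{[k]}^2\asymp g_k^2/(k+1)$ and $M_k\asymp(k+1)g_k^2$. Moreover, $\E a_{[1]}^2<s^2$.
\item[(ii)] As $m,n\to\infty$, both $\max_jX_j/n$ and $n^{-1}\sum_jX_j-\Phi((\log n-m)/\sqrt m)$ tend to zero in probability.
\end{itemize}
\end{lemma}

Since $g_k$ grows faster than any exponential, Cauchy estimates on a fixed disc are not available. Instead, for a formal power series with coefficients in a normed space, we put
\[
\NN(F)^2=\sum_{k\ge0}\frac{\|F_{[k]}\|^2}{w_k^2},\qquad w_k=(k+1)^{1/4}g_k .
\]
The exponent $1/4$ is chosen so that $\NN(a)<\infty$ in $L^2$, while $w_m=o(\sqrt{M_m})$. The next lemma shows that a layer with a smaller slope preserves this class, with no loss in the exponential rate or in the power of $k$.

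\begin{lemma}\label{L:comp}
Let $h$ and $\dot h$ be formal power series with centered, jointly Gaussian coefficients, measured in $L^2$. Suppose that $\NN(h)\le K$ and $\|h_{[1]}\|\le\vartheta s$ with $\vartheta<1$. Then
\[
\NN(\sigma(h))+\NN(\sigma'(h))\le C,\qquad\NN(\sigma'(h)\dot h)\le C\NN(\dot h),
\]
where $C$ depends on $h,\dot h$ only through $K$ and $\vartheta$.
\end{lemma}

It follows that one term of Fa\`a di Bruno's formula dominates the whole DNTK. Put $D^{(\ell)}=(W^{(\ell+1)})^\top\nabla_{b^{(\ell+1)}}f$, so that
\begin{equation}\label{E:back}
\frac{\partial f}{\partial b^{(\ell)}_j}=d_\ell^{-1/2}\sigma'(f^{(\ell)}_j)D^{(\ell)}_j .
\end{equation}

\begin{proposition}\label{P:reduce}
For each $\epsilon>0$ there are $C$ and $n_0$ such that, for all $m\ge1$ and all hidden widths at least $n_0$, with probability at least $1-\epsilon$,
\[
\bigg|\frac{|(\nabla_\theta f)_{[m]}|}{\sqrt{(1+|x|^2)M_m}}-\Big(\frac1n\sum_{j=1}^n\big(D^{(1)}_{j,[0]}\big)^2X_j\Big)^{1/2}\bigg|\le Cm^{-1/4}.
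\]
\end{proposition}

The estimate is uniform in the widths, so it also determines the asymptotics of $\Theta_\infty$. Theorem \ref{T:tanh} then follows from Lemma \ref{L:first}(ii).

\section{Sine networks}\label{S:sine}

In this section Assumption \ref{A:sine} holds and $H=L-1$; the proofs are in Appendix \ref{App:sine}. The network is an entire function on $\C^d$, and we write $\Theta(z,z')=\nabla_\theta f(z)\cdot\nabla_\theta f(z')$, without complex conjugation. Define
\begin{equation}\label{E:limit}
\begin{aligned}
\chi_1(z)&=e^{-z\cdot z/2},&\chi_{\ell+1}&=e^{(\chi_\ell-1)/2},\\
\Theta^{(1)}_\infty(z,z')&=1+z\cdot z',\qquad&\Theta^{(\ell+1)}_\infty(z,z')&=1+\tfrac12\chi_\ell(z-z')\big(1+\Theta^{(\ell)}_\infty(z,z')\big).
\end{aligned}
\end{equation}
The infinite width DNTK is obtained by applying the two operators to $\Theta_\infty=\Theta^{(L)}_\infty$; this is contained in the results below.

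Each $\chi_{\ell+1}$ is the characteristic function of a Poisson sum of vectors with characteristic function $\chi_\ell$. Hence $\chi_H$ is the characteristic function of a mixture $\mu$ of the centered Gaussian laws with covariances $kI$, $k=0,1,\dots$. For real $y$ we have $\chi_\ell(iy)=e^{\Lambda_\ell(|y|)}$, where
\[
\Lambda_1(\tau)=\tau^2/2,\qquad\Lambda_{\ell+1}=\tfrac12(e^{\Lambda_\ell}-1).
\]
Let $\Lambda=\Lambda_H$, and let $Q(a)=\sup_{\tau\ge0}(\tau a-\Lambda(\tau))$, so that $Q'$ is the inverse of $\Lambda'$. Define $\tau_n$ and the \emph{critical frequency} $\xi_n$ by
\[
\Lambda(\tau_n)=\log n,\qquad\xi_n=\Lambda'(\tau_n).
\]
Finally, let $\kappa=2$ if $L=2$ and $\kappa=1$ if $L\ge3$.

\begin{lemma}\label{L:scale}
We have $\tau_n\sim\sqrt{2\log_Hn}$ and $\tau_n\xi_n\sim2m_n$. Locally uniformly in $r\ge0$,
\begin{equation}\label{E:scale}
\frac{Q(r\xi_n)}{2m_n}\to\frac{r^\kappa}\kappa,\qquad\frac{\Lambda(Q'(r\xi_n))}{\log n}\to r^\kappa .
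\end{equation}
For fixed $K$, on the set $\{\tau:\Lambda(\tau)\le K\log n\}$ we have $\tau\le C\tau_n$, and $\Lambda'$, $\Lambda'/\tau$ and $\Lambda''$ are at most $(\log n)^{1+o(1)}$.
\end{lemma}

\subsection{Complex inputs}

For $z\in\C^d$ put $\lambda_z=\Lambda(2|\Im z|)/\log n$, and let
\[
\TT(K)=\{z:|\Re z|\le(\log n)^K,\ \lambda_z\le K\},\qquad\phi_q(\lambda)=\frac1q-1+q\lambda .
\]
On $\TT(K)$, the limit $\Theta_\infty(z,\bar z)$ has size $n^{\lambda_z+o(1)}$.

\begin{proposition}\label{P:complex}
For each $K$ there are events $G$ with $\PP(G)\to1$ such that, uniformly in $z,z'\in\TT(K)$,
\begin{align}
\E\big[|\Theta(z,z')-\Theta_\infty(z,z')|;G\big]&\le n^{\phi_q((\lambda_z+\lambda_{z'})/2)+o(1)},&&1\le q\le\tfrac32,\label{E:E1}\\
\E\big[|\nabla_\theta f(z)|;G\big]&\le n^{\phi_q(\lambda_z)/2+o(1)},&&\tfrac12\le q\le1.\label{E:E2}
\end{align}
\end{proposition}

Since $\phi_q(\lambda)-\lambda=(1-q)(1/q-\lambda)$, the first bound gains a power of $n$ when $\lambda<1$, and the second does so when $\lambda>1$.

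\subsection{The band limit}

The symbol of $x^\AA$ is $p(\xi)=\sum_\alpha a_\alpha(x)(i\xi)^\alpha$. We measure it by
\[
\|p\|=\sup_{\xi\in\R^d}|p(\xi)|e^{-Q(|\xi|)/2}.
\]
Applying Cauchy's estimate to each term of $\AA$ can lose a factor $e^{Cm}$, which at the critical order exceeds every power of $n$ when $L\ge3$. The next two lemmas lose only $n^{o(1)}$, because each frequency is treated at its own distance from $\R^d$.

\begin{lemma}\label{L:rep}
Fix $x$ and $K$, and let $T=(\log n)^5$. For $\xi\in T^{-1}\Z^d$ choose $\tau_\xi\ge0$ with $\Lambda(\tau_\xi)\le K\log n$. For large $n$ there are complex measures $\nu_\xi$ of total variation at most one, supported in
\[
\{z:|\Re z|\le CT,\ \Lambda(2|\Im z|)\le\Lambda(\tau_\xi)+1\},
\]
such that for every entire $F$ and every $\AA$ of order at most $(\log n)^2$,
\[
\AA F(x)=\sum_{\xi\in T^{-1}\Z^d}p(\xi)\,e^{-\tau_\xi|\xi|/2}\int F\,d\nu_\xi .
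\]
\end{lemma}

\begin{lemma}\label{L:norm}
For each $A>0$ there is $r_0\ge2$ such that the following hold for large $n$, uniformly over the operators of order at most $Am_n$.
\begin{itemize}
\item[(i)] Let $Q_0\le Q$ be equal to $Q$ on $[0,r_0\xi_n]$ and to its tangent line beyond. Then $|p(\xi)|e^{-Q_0(|\xi|)/2}\le e^{-m_n|\xi|/(2\xi_n)}\|p\|$ for $|\xi|\ge r_0\xi_n$.
\item[(ii)] We have $\|p\|^2\le n^{o(1)}\Theta_\infty(x^\AA,x^\AA)$.
\end{itemize}
\end{lemma}

\begin{definition}
Let $0<\epsilon<1$. The marked point $x^\AA$ is \emph{$\epsilon$-low} if $|p(\xi)|e^{-Q(|\xi|)/2}\le n^{-\epsilon}\|p\|$ for all $|\xi|\ge(1-\epsilon)\xi_n$. It is \emph{$\epsilon$-high} if the same inequality holds for all $|\xi|\le(1+\epsilon)\xi_n$.
\end{definition}

\begin{proposition}\label{P:band}
Fix $x,y,A$ and $\epsilon$. There are $c>0$ and events $G$ with $\PP(G)\to1$ such that the following hold for large $n$ and all operators of order at most $Am_n$.
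\begin{itemize}
\item[(i)] If $x^\AA$ and $y^\BB$ are $\epsilon$-low, then
\[
\E\big[|(\Theta-\Theta_\infty)(x^\AA,y^\BB)|;G\big]\le n^{-c}\,\Theta_\infty(x^\AA,x^\AA)^{1/2}\,\Theta_\infty(y^\BB,y^\BB)^{1/2}.
\]
\item[(ii)] If $x^\AA$ is $\epsilon$-high, then $\E[\rho(x^\AA)^{1/2};G]\le n^{-c}$.
\end{itemize}
\end{proposition}

So the finite network reproduces the limit below the frequency $\xi_n\sim m_n\sqrt{2/\log_Hn}$ and loses it above. It remains to locate the frequencies carried by a symbol of degree $\alpha m_n$. A homogeneous symbol is concentrated at $|\xi|=\alpha^{1/\kappa}\xi_n$, which gives Theorem \ref{T:sine}. A general symbol can reach $(\alpha/\alpha_L)^{1/\kappa}\xi_n$ and no further, which gives Theorem \ref{T:uniform}.

\section{Discussions}

The infinite width DNTK is positive on operators of all orders, but in the models above a finite network shares this positivity quantitatively only up to a logarithmic or slightly larger order. For tanh and sigmoid the bottleneck is the first hidden layer, and depth does not help. For the sine the transition takes place in the last hidden layer, and each added layer raises the critical order by an unbounded factor.

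Several questions are left open. Our results concern the kernel at initialization and say nothing about its evolution during training. The proofs for the sine use uniform phases, and we have not treated Gaussian biases in that case. For tanh and sigmoid we treat directional derivatives only, and do not know the analogue of the constant $\alpha_L$. Other activations, such as GELU, are not covered.

\appendix

\section{Proofs for Section \ref{S:tanh}}\label{App:tanh}

\subsection{Proof of Lemma \ref{L:first}}

(i) For both activations and $k\ge1$, the partial fraction expansion gives
\[
\sigma^{(k)}(v)/k!=(-1)^k\sum_{l\text{ odd}}(v-ilR)^{-k-1}.
\]
Hence $V_k(v):=(R^k\sigma^{(k)}(v)/k!)^2\le C(1+v^2/R^2)^{-(k-1)}$, which includes the first claim. For $|v|\le k^{-1/2}$, the terms $l=\pm1$ are complex conjugates of modulus $\asymp R^{-k}$, and their argument moves with speed $\asymp k$. The other terms sum to $O((3R)^{-k})$. Therefore $\E V_k(v)\ge ck^{-1/2}$.

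The binomial theorem gives $1\le\E(\zeta+b)^{2k}/(2k-1)!!\le\cosh(\sqrt{2k}\,b)$ for real $b$. Since $|\beta|\le s$,
\begin{equation}\label{E:cond}
1\le\frac{\E[u^{2k}\mid v]}{(2k-1)!!\,s^{2k}}\le e^{\sqrt{2k}|v|}.
\end{equation}
The function $(1+v^2/R^2)^{-(k-1)}e^{\sqrt{2k}|v|}$ is at most $Ce^{-ckv^2}$ for $|v|\le1$. Its expectation over $|v|>1$ is at most $Ce^{-ck}$. Indeed, this bound holds pointwise for $1<|v|\le k^{1/4}$, while for larger $|v|$ the first factor is at most $Ce^{-ck\log k}$ and the second has expectation at most $e^{Ck}$.

Consequently $\E[u^{2k}V_k]$ and $\E[u^{2k}V_{k+1}]$ are both $\asymp k^{-1/2}(2k-1)!!\,s^{2k}$. The two moment estimates follow, because $(2k-1)!!\asymp2^kk!\,k^{-1/2}$, $a_{[k]}^2=R^{-2k}u^{2k}V_k$ and $\tilde a_{[k]}^2=(k+1)^2R^{-2k-2}u^{2k}V_{k+1}$.

Finally, $\cosh^2v\ge1+v^2$ implies $\sigma'(v)^2(1+v^2)<1$ for $v\ne0$, for both activations. Hence $\E a_{[1]}^2=\E[\sigma'(v)^2(s^2+\beta^2v^2)]<s^2$.

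(ii) Let $X=X_1$ and $d\widetilde\PP=X\,d\PP$. By \eqref{E:cond}, the law of $v$ under $\widetilde\PP$ has density at most $C\sqrt m\,V_{m+1}(v)e^{\sqrt{2m}|v|}$ with respect to its law under $\PP$. The bounds above show that $\sqrt m\,v$ is tight under $\widetilde\PP$, and then so is $\log V_{m+1}(v)$.

Given $v$, the variable $Y=|u|/s$ has density proportional to $y^{2m}e^{-y^2/2}\cosh(by)$, where $|b|\le|v|$. The ratio $\cosh(by)/\cosh(b\sqrt{2m})$ lies between $e^{\pm|b||y-\sqrt{2m}|}$. So $Y-\sqrt{2m}$ converges in law to a centered Gaussian of variance $1/2$, as it does for $b=0$. By Stirling's formula,
\[
\log X=m+2m\log\big(Y/\sqrt{2m}\big)+\log V_{m+1}(v)+O(\log m).
\]
Thus $(\log X-m)/\sqrt m$ is asymptotically standard Gaussian under $\widetilde\PP$. In particular, $|\log(X/n)|\to\infty$ in $\widetilde\PP$-probability, for any sequence $n$. By bounded convergence, for each $\delta>0$,
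\[
n\PP(X>\delta n)=\widetilde\E[n/X;X>\delta n]\to0,\qquad
n^{-1}\E[X^2;X\le n]=\widetilde\E[X/n;X\le n]\to0 .
\]
The first limit gives the claim on the maximum, and allows us to truncate each $X_j$ at $n$. The second shows that the truncated average concentrates at its mean. This mean is $\widetilde\PP(X\le n)=\Phi((\log n-m)/\sqrt m)+o(1)$. \qed

\subsection{Proof of Lemma \ref{L:comp}}

We first show that series $F_1,\dots,F_j$ with nonnegative coefficients satisfy
\begin{equation}\label{E:alg}
\NN(F_1\cdots F_j)\le C^j\prod_i\NN(F_i),
\end{equation}
with an extra factor $((2j)!)^{-3/8}$ on the right if all the $F_i$ vanish to second order.

Let $k=k_1+\dots+k_j$, where $k_1$ is the largest part, and let $B=k!/\prod_ik_i!$. Then
\[
\frac{\prod_iw_{k_i}}{w_k}\le B^{-1/2}\prod_{i\ge2}(k_i+1)^{1/4},\qquad
B=\prod_{i\ge2}\binom{k_1+\dots+k_i}{k_i}\ge\prod_{i\ge2}2^{k_i}.
\]
So the ratio is at most $B^{-3/8}\prod_{i\ge2}2^{-k_i/8}(k_i+1)^{1/4}$. Also $B\ge1$, and $B\ge(2j)!/2^j$ if all $k_i\ge2$. We sum over the position of the largest part and apply Young's inequality, with that factor in $\ell^2$ and the others in $\ell^1$. The $\ell^1$ norms are at most $C\NN(F_i)$, thanks to the factors $2^{-k_i/8}$. This proves both forms of \eqref{E:alg}.

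Now expand
\[
\sigma'(h)\dot h=\sum_{r\ge0}\frac{\sigma^{(r+1)}(h_{[0]})}{r!}(h-h_{[0]})^r\dot h .
\]
By H\"older's inequality, the $L^2$ norm of a product of $r+1$ centered Gaussians is at most $(2^{r+1}(r+1)!)^{1/2}$ times the product of their $L^2$ norms. Put $F=\sum_{k\ge2}\|h_{[k]}\|t^k$ and $\dot F=\sum_k\|\dot h_{[k]}\|t^k$. By Lemma \ref{L:first}(i), the $L^2$ norms of the coefficients of $\sigma'(h)\dot h$ are bounded by the coefficients of
\[
C\dot F\sum_{r\ge0}(r+1)^2(\sqrt2/R)^r\sqrt{r!}\,(\vartheta st+F)^r .
\]
Expand the power with $r=i+j$, and note that $\sqrt{r!}\binom rj=\sqrt{i!j!}\binom rj^{3/2}$. For every $\delta>0$ we have $\binom rj\le(1+\delta)^i(1+1/\delta)^j$. Hence, for any $\vartheta_1\in(\vartheta,1)$, the last series is bounded coefficientwise by
\[
C\dot F\cdot\Big(\sum_i\vartheta_1^ig_it^i\Big)\cdot\Big(\sum_jC^j\sqrt{j!}\,F^j\Big).
\]
The middle factor has finite norm. The norm of the last is at most $\sum_j(CK)^j\sqrt{j!}\,((2j)!)^{-3/8}<\infty$. Now \eqref{E:alg} gives the second claim. The same argument without the factor $\dot h$ gives the first. \qed

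\subsection{Proof of Proposition \ref{P:reduce}}

Let $\FF_\ell$ be generated by the first $\ell$ layers, and let $a^{(\ell)}=\sigma(f^{(\ell)})$. We measure $a^{(\ell)}$ and its perturbations in the norm $\|\cdot\|=d_\ell^{-1/2}|\cdot|$, and parameter gradients in the Euclidean norm. Given $\FF_\ell$, the series $f^{(\ell+1)}_i$ are centered Gaussian. Their $k$th coefficients have standard deviation $\|a^{(\ell)}_{[k]}\|$ for $k\ge1$, and at most $\sqrt2$ for $k=0$.

Choose $\vartheta<1$ with $\E a_{[1]}^2<\vartheta^2s^2$. Let $G_\ell$ be the event that $\NN(a^{(l)})\le K_l$ and $\|a^{(l)}_{[1]}\|\le\vartheta s$ for all $l\le\ell$. Since $|\sigma'|\le1$, the ratio $\|a^{(l+1)}_{[1]}\|^2/\|a^{(l)}_{[1]}\|^2$ is at most an average of $d_{l+1}$ squared standard Gaussians. So the slope conditions hold with probability tending to one. By Lemmas \ref{L:first} and \ref{L:comp} and Markov's inequality, we can choose $K_1,K_2,\dots$ successively so that $G=G_{L-1}$ has probability at least $1-\epsilon/2$ for all large widths.

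Let $\dot a^{(\ell)}$ be an $\FF_\ell$-measurable perturbation of $a^{(\ell)}$. It propagates by
\[
\dot f^{(l+1)}=d_l^{-1/2}W^{(l+1)}\dot a^{(l)},\qquad\dot a^{(l+1)}_i=\sigma'(f^{(l+1)}_i)\dot f^{(l+1)}_i .
\]
Applying Lemma \ref{L:comp} conditionally in each layer gives
\begin{equation}\label{E:tangent}
\E\big[\NN(\dot f^{(L)})^21_G\mid\FF_\ell\big]\le C\,\NN(\dot a^{(\ell)})^21_{G_\ell}.
\end{equation}

For $2\le\ell\le L-1$, let $\dot a^{(\ell)}$ have the single nonzero entry $\sqrt{d_\ell}\,\sigma'(f^{(\ell)}_i)$ in position $i$. Then $\dot f^{(L)}=\sqrt{d_\ell}\,\partial f/\partial b^{(\ell)}_i$. Using Lemma \ref{L:comp} once more and summing over $i$, we get $\E[\NN(\nabla_{b^{(\ell)}}f)^2;G]\le C$. This also holds for $\ell=L$, since $\nabla_{b^{(L)}}f=1$. By \eqref{E:alg}, it extends to $\nabla_{W^{(\ell)}}f=d_{\ell-1}^{-1/2}\nabla_{b^{(\ell)}}f\otimes a^{(\ell-1)}$. So the part of $(\nabla_\theta f)_{[m]}$ that belongs to the layers $\ell\ge2$ has norm at most $Cw_m$ in $L^2(G)$.

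For the first layer, let $\dot a^{(1)}$ have the single nonzero entry $\sqrt n$ in position $j$. Then $\dot f^{(L)}=D^{(1)}_j$, and \eqref{E:tangent} gives $\E[(D^{(1)}_{j,[r]})^21_G\mid\FF_1]\le Cw_r^2$. Put $B=\nabla_{b^{(1)}}f$. By \eqref{E:back}, the vector $B_{[m]}$ differs from $n^{-1/2}(\tilde a_{j,[m]}D^{(1)}_{j,[0]})_j$ in $L^2(G)$ by at most
\[
C\sum_{r=1}^m\sqrt{M_{m-r}}\,w_r\le Cg_m\sum_{r=1}^m(m-r+1)^{1/2}(r+1)^{1/4}\binom mr^{-1/2}\le Cw_m .
\]
In the last sum, the boundedly many terms with $\min(r,m-r)\le3$ are $O(m^{1/4})$, and each of the others is $O(m^{-5/4})$.

Finally, $(\nabla_{W^{(1)}}f)_{[m]}=B_{[m]}\otimes x+B_{[m-1]}\otimes e$. The vector $B_{[m-1]}$ has norm at most $C\sqrt m\,g_{m-1}\le Cg_m$ in $L^2(G)$. Since $w_m\le Cm^{-1/4}\sqrt{M_m}$, Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{T:tanh}}

In this proof, network quantities are evaluated at $t=0$, and limits are in probability as the hidden widths grow. By the law of large numbers, applied layer by layer, $d_\ell^{-1}|a^{(\ell)}|^2$ and $d_\ell^{-1}\sum_j\sigma'(f_j^{(\ell)})^2$ have positive deterministic limits.

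Let $\hat a=a^{(\ell)}/|a^{(\ell)}|$ and $y=\nabla_{b^{(\ell+1)}}f$. Given $\FF_\ell$, the vector $y$ depends on $W^{(\ell+1)}$ only through $W^{(\ell+1)}\hat a$, which is independent of $W^{(\ell+1)}(I-\hat a\hat a^\top)$. Hence, on an enlarged probability space,
\[
D^{(\ell)}=|y|(I-\hat a\hat a^\top)Z+(\hat a\cdot D^{(\ell)})\hat a,
\]
where $Z$ is a standard Gaussian vector independent of $\FF_\ell$ and $y$. The scalar $\hat a\cdot D^{(\ell)}$ is the output perturbation caused by $\dot a^{(\ell)}=\sqrt{d_\ell}\,\hat a$. Its second moment is at most one, because $|\sigma'|\le1$. Since $\sigma$ is bounded, $\max_j|\hat a_j|\to0$.

Suppose that $|y|^2$ has a deterministic limit $\Gamma_{\ell+1}>0$. Then $\max_j\big|D_j^{(\ell)}-|y|Z_j\big|\to0$. By Chebyshev's inequality,
\begin{equation}\label{E:wlln}
\sum_j\omega_j\big((D_j^{(\ell)})^2-\Gamma_{\ell+1}\big)\to0
\end{equation}
for all $\FF_\ell$-measurable weights $\omega_j\ge0$ such that $\sum_j\omega_j$ is tight and $\max_j\omega_j\to0$. The choice $\omega_j=\sigma'(f_j^{(\ell)})^2/d_\ell$ and \eqref{E:back} show that $|\nabla_{b^{(\ell)}}f|^2$ has a limit $\Gamma_\ell>0$. Starting from $\Gamma_L=1$, we obtain \eqref{E:wlln} for $\ell=1$. We apply it with $\omega_j=X_j/n$.

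First fix $m$ and let the widths grow sequentially. Then $n^{-1}\sum_jX_j\to1$ and $\max_jX_j/n\to0$. Proposition \ref{P:reduce} with $\epsilon=1/2$ and \cite[Theorem 1]{JinWu} give
\[
\Theta_\infty(x^{\partial_e^m},x^{\partial_e^m})=(1+|x|^2)(m!)^2M_m\big(\Gamma_2+O(m^{-1/4})\big).
\]
Next let $m$ grow together with the widths. Proposition \ref{P:reduce}, \eqref{E:wlln} and Lemma \ref{L:first}(ii) give the same formula for $\Theta$, with the last factor replaced by $\Gamma_2\Phi((\log n-m)/\sqrt m)$ plus a term that tends to zero in probability. Dividing the two formulas proves the theorem. \qed

\section{Proofs for Section \ref{S:sine}}\label{App:sine}

\subsection{Proof of Lemma \ref{L:scale}}

Since $\Lambda_{\ell+1}'=(\Lambda_{\ell+1}+\frac12)\Lambda_\ell'$, we have
\[
\Lambda'(\tau)=\tau\prod_{\ell=2}^H\big(\Lambda_\ell(\tau)+\tfrac12\big),\qquad\Lambda''=\frac{\Lambda'}\tau+\Lambda'\sum_{\ell=1}^{H-1}\Lambda_\ell' .
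\]
Suppose that $\Lambda(\tau)=\lambda\log n$ with $\lambda>0$ fixed. From $\Lambda_\ell=\log(2\Lambda_{\ell+1}+1)$ we get $\Lambda_\ell(\tau)\sim\log_{H-\ell+1}n$ for $\ell<H$. Together with monotonicity, this gives the asymptotics of $\tau_n$ and $\tau_n\xi_n$, and the last assertion of the lemma.

If $H=1$, then $\tau=\sqrt\lambda\,\tau_n$ and $\Lambda'(\tau)=\sqrt\lambda\,\xi_n$. If $H\ge2$, then $\tau\sim\tau_n$ and $\Lambda'(\tau)\sim\lambda\xi_n$. Inverting these relations gives the second limit in \eqref{E:scale}, and also $Q'(r\xi_n)/\tau_n\to r^{\kappa-1}$ for $r>0$. Integration gives the first limit. The convergence is locally uniform because the functions are monotone and the limits are continuous. \qed

\subsection{Proof of Proposition \ref{P:complex}}

Let $\FF_\ell$ be generated by the first $\ell$ layers. Given $\FF_{\ell-1}$, the functions $f_j^{(\ell)}-b_j^{(\ell)}$ are independent and centered Gaussian. Their covariance is $C_n^{(1)}(z,z')=z\cdot z'$ for $\ell=1$, and
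\[
C^{(\ell)}_n(z,z')=\frac1n\sum_j\sin f^{(\ell-1)}_j(z)\sin f^{(\ell-1)}_j(z')
\]
for $\ell\ge2$. Because the phase is uniform, $\sin f_j^{(\ell)}(z)\sin f_j^{(\ell)}(z')$ and $\cos f_j^{(\ell)}(z)\cos f_j^{(\ell)}(z')$ have the same conditional mean,
\begin{equation}\label{E:mean}
\tfrac12\exp\big(C_n^{(\ell)}(z,z')-\tfrac12C_n^{(\ell)}(z,z)-\tfrac12C_n^{(\ell)}(z',z')\big).
\end{equation}
Put $C^{(1)}=C_n^{(1)}$ and $C^{(\ell+1)}(z,z')=\frac12\chi_\ell(z-z')$. If $C_n^{(\ell)}$ is replaced by $C^{(\ell)}$, then \eqref{E:mean} becomes $\frac12\chi_\ell(z-z')$, and the variance of $\Im f_j^{(\ell)}(z)$ becomes $\frac12\Lambda_\ell(2|\Im z|)$. Since $\Lambda_\ell$ is convex and increasing,
\begin{equation}\label{E:chi}
|\chi_\ell(z-z')|\le\exp\big(\tfrac12\Lambda_\ell(2|\Im z|)+\tfrac12\Lambda_\ell(2|\Im z'|)\big).
\end{equation}
On $\TT(K)$ we have $\Lambda_\ell(2|\Im z|)=O(\log\log n)$ for $\ell<H$. In particular $|\Theta_\infty^{(\ell)}|\le n^{o(1)}$ on $\TT(K)^2$ for $\ell\le H$.

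\emph{The inner layers.} For a family of at most $n^2$ random entire functions $U(z,z')$, write $U\prec n^{-a}$ if, for all $K$ and $\epsilon>0$, with probability tending to one they are all bounded by $n^{\epsilon-a}$ on $\TT(K)^2$.

By Lemma \ref{L:scale}, $\TT(K+1)$ has volume $n^{o(1)}$ and contains the $(\log n)^{-1}$-neighborhood of $\TT(K)$. Moreover, $|U|^q$ is subharmonic. So to prove $U\prec n^{-a}$ it suffices to find, for all $K$ and $\epsilon$, events $E$ of probability tending to one such that $\E[|U|^q;E]\le C_qn^{q(\epsilon-a)}$ for every $q$, at each point of $\TT(K)^2$.

Let $\Theta^{(\ell)}_{jk}(z,z')=\nabla_\theta f_j^{(\ell)}(z)\cdot\nabla_\theta f_k^{(\ell)}(z')$. We claim that, for $\ell\le H$,
\begin{equation}\label{E:inner}
C^{(\ell)}_n-C^{(\ell)}\prec n^{-1/2},\qquad\Theta^{(\ell)}_{jk}-\delta_{jk}\Theta^{(\ell)}_\infty\prec n^{-1/2}.
\end{equation}
Both differences vanish for $\ell=1$. Assume \eqref{E:inner} for some $\ell<H$. On the event where its first bound holds, $\Im f^{(\ell)}_j(z)$ has conditional variance $O(\log\log n)$. So every fixed conditional moment of $\sin f_j^{(\ell)}(z)$ and $\cos f_j^{(\ell)}(z)$ is $n^{o(1)}$, and these functions are $\prec1$. By \eqref{E:mean} and the Marcinkiewicz--Zygmund inequality, the empirical averages of $\sin\cdot\sin$ and $\cos\cdot\cos$ in layer $\ell$ both differ from $\frac12\chi_\ell(z-z')$ by $\prec n^{-1/2}$. This gives the first bound for $\ell+1$.

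Next, the chain rule gives
\begin{equation}\label{E:chain}
\Theta^{(\ell+1)}_{jk}=\delta_{jk}\big(1+C_n^{(\ell+1)}\big)+\frac1nW_jMW_k^\top,\qquad
M_{ab}=\cos f_a^{(\ell)}(z)\,\Theta^{(\ell)}_{ab}\,\cos f_b^{(\ell)}(z'),
\end{equation}
where the $W_j$ are the rows of $W^{(\ell+1)}$. Given $\FF_\ell$, the variable $W_jMW_k^\top-\delta_{jk}\operatorname{tr}M$ has $L^q$ norm at most $C_q\|M\|_F$. By the preceding bounds, $\|M\|_F\le n^{1/2+\epsilon}$ on $\TT(K)^2$ with probability tending to one, and $n^{-1}\operatorname{tr}M-\frac12\chi_\ell\Theta_\infty^{(\ell)}\prec n^{-1/2}$. In view of \eqref{E:limit}, this proves \eqref{E:inner}.

\emph{The last hidden layer.} Let $G\in\FF_H$ be the event that both differences in \eqref{E:inner} for $\ell=H$ are at most $n^{-1/3}$ on $\TT(K)^2$. Let $G_0\supset G$ be the event that the first one is; then $G_0\in\FF_{H-1}$. Write $h_j=f_j^{(H)}$, $\zeta_j=W^{(L)}_j$, $\bar\lambda=(\lambda_z+\lambda_{z'})/2$ and $S(z)=n^{-1}\sum_je^{2|\Im h_j(z)|}$. On $G_0$,
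\begin{equation}\label{E:expmom}
\E\big[e^{r|\Im h_j(z)|}\mid\FF_{H-1}\big]\le Cn^{r^2\lambda_z/4},\qquad0\le r\le3 .
\end{equation}
By \eqref{E:chain} with $\ell=H$, we have $\Theta(z,z')=1+n^{-1}\sum_jY_j+\mathcal E$, where
\begin{align*}
Y_j&=\sin h_j(z)\sin h_j(z')+\zeta_j^2\cos h_j(z)\cos h_j(z')\,\Theta_\infty^{(H)}(z,z'),\\
\mathcal E&=\frac1n\sum_{j,k}\zeta_j\zeta_k\cos h_j(z)\cos h_k(z')\big(\Theta^{(H)}_{jk}-\delta_{jk}\Theta_\infty^{(H)}\big).
\end{align*}
On $G$ we have $\E[|\mathcal E|\mid\FF_H]\le Cn^{-1/3}\sqrt{S(z)S(z')}$. This follows from the Cauchy--Schwarz inequality for the diagonal terms, and from the second moment for the sum of the others. Hence $\E[|\mathcal E|;G]\le Cn^{\bar\lambda-1/3}$.

On $G_0$, by \eqref{E:mean} and \eqref{E:chi}, the conditional mean of $1+Y_j$ given $\FF_{H-1}$ is within $n^{\bar\lambda-1/3+o(1)}$ of $\Theta_\infty(z,z')$. By \eqref{E:expmom}, $Y_j$ has conditional $L^q$ norm at most $n^{q\bar\lambda+o(1)}$. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_jU_j|^q\le2\sum_j\E|U_j|^q$ for independent centered $U_j$ and $1\le q\le2$. It bounds the fluctuation of $n^{-1}\sum_jY_j$ in $L^1(G_0)$ by $n^{\phi_q(\bar\lambda)+o(1)}$. Since $\phi_q(\bar\lambda)\ge\bar\lambda-\frac13$ for $1\le q\le\frac32$, we obtain \eqref{E:E1}.

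Taking $z'=\bar z$ in the same decomposition gives $\E[|\nabla_\theta f(z)|^2\mid\FF_H]\le n^{o(1)}S(z)$ on $G$. For $\frac12\le q\le1$,
\[
S(z)^{1/2}\le n^{-1/2}\Big(\sum_je^{2q|\Im h_j(z)|}\Big)^{1/(2q)} .
\]
Jensen's inequality and \eqref{E:expmom} now give \eqref{E:E2}. \qed

\subsection{Proof of Lemma \ref{L:rep}}

We make $F$ periodic without changing its jet at $x$. Let $N=\lceil(\log n)^2\rceil$, let $P$ be the Taylor polynomial of $\arcsin$ of degree $N$, and put $\psi(t)=TP(\sin(t/T))$. Then $\psi$ has period $2\pi T$, and $\psi(t)=t+O(t^{N+1})$.

The coefficients of $\arcsin$ are nonnegative, so $0\le P'(\sin\theta)\le1/|\cos\theta|$ for real $\theta$. Thus $|\psi'|\le1$ and $|\psi|\le\pi T/2$ on $\R$. As $\psi'$ is a trigonometric polynomial of degree at most $N$ in $t/T$, Bernstein's inequality gives $|\psi'(t+iy)|\le e^{N|y|/T}$. Therefore
\begin{equation}\label{E:psi}
|\psi(t+iy)-\psi(t)|\le|y|e^{N|y|/T},\qquad t,y\in\R .
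\end{equation}

Apply $\psi$ to each coordinate and put $\tilde F(z)=F(x+\psi(z))$. This function is entire and periodic, and its $N$-jet at $0$ is that of $F$ at $x$. Differentiating its Fourier series gives $\AA F(x)=\sum_\xi p(\xi)c_\xi$. By Cauchy's theorem, for any $y\in\R^d$ the Fourier coefficient is
\[
c_\xi=e^{\xi\cdot y}(2\pi T)^{-d}\int_{[0,2\pi T]^d}\tilde F(t+iy)e^{-i\xi\cdot t}\,dt .
\]
Choose $y=-\tau_\xi\xi/(2|\xi|)$, with $y=0$ for $\xi=0$. The normalized integral then defines $\nu_\xi$. By \eqref{E:psi}, on its support we have $|\Re z|\le CT$ and $2|\Im z|\le\tau_\xi+C(\log n)^{-2}$. The bound on $\Lambda'$ in Lemma \ref{L:scale} completes the proof. \qed

\subsection{Proof of Lemma \ref{L:norm}}

(i) Let $|\xi|=r\xi_n$ with $r\ge1$. Chebyshev's growth bound on the line through $0$ and $\xi$ gives $|p(\xi)|\le(2r)^{Am_n}e^{Q(\xi_n)/2}\|p\|$. By convexity, $Q_0(r\xi_n)-Q(\xi_n)\ge(r-1)\tau_n\xi_n$. Since $\tau_n\xi_n\sim2m_n$, the claim holds once $r_0$ is large in terms of $A$.

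(ii) Apart from a possible atom at the origin, $\mu$ has a radially nonincreasing density $\varphi(|\xi|)$. We claim that
\begin{equation}\label{E:density}
\varphi(a)\ge n^{-o(1)}e^{-Q(a)},\qquad0\le a\le r_0\xi_n+1 .
\end{equation}
For $H=1$ this is clear, since $\mu$ is Gaussian. For $H\ge2$, let $\delta=(\log n)^{2/3}$ and $\tau=Q'(a+\delta)$, so that $\tau=O(\sqrt{\log\log n})$. The probability measure $e^{\tau\xi_1-\Lambda(\tau)}d\mu$ has mean $(a+\delta,0,\dots,0)$. Its total variance is $\Lambda''(\tau)+(d-1)\Lambda'(\tau)/\tau=o(\delta^2)$. It therefore gives mass at least $1/2$ to the open ball $B$ of radius $\delta$ about its mean. Hence
\[
\mu(B)\ge\tfrac12e^{\Lambda(\tau)-\tau(a+2\delta)}\ge\tfrac12e^{-Q(a)-2\tau\delta}.
\]
Since $B\subset\{|\xi|>a\}$, we also have $\mu(B)\le\varphi(a)|B|$. This proves \eqref{E:density}.

By (i), the supremum defining $\|p\|$ is attained at some $\xi$ with $|\xi|\le r_0\xi_n$. By Markov's polynomial inequality, $|p(\xi)|^2$ is at most $Cm_n^C$ times the integral of $|p|^2$ over the unit ball about $\xi$. On this ball $\varphi\ge n^{-o(1)}e^{-Q(|\xi|)}$, by \eqref{E:density} and the bound $Q'=O(\sqrt{\log n})$. Thus $\|p\|^2\le n^{o(1)}\int|p|^2d\mu$.

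Finally, $\Theta_\infty(z,z')-\frac12\chi_H(z-z')$ is a positive semidefinite kernel on $\R^d$, by \eqref{E:limit} and the Schur product theorem. So $\int|p|^2d\mu\le2\Theta_\infty(x^\AA,x^\AA)$. \qed

\subsection{Proof of Proposition \ref{P:band}}

In Lemma \ref{L:rep} take $\tau_\xi=Q_0'(|\xi|)$, and put $\lambda_\xi=\Lambda(\tau_\xi)/\log n$. By Legendre duality,
\[
e^{-\tau_\xi|\xi|/2}n^{\lambda_\xi/2}=e^{-Q_0(|\xi|)/2}.
\]
All the $\nu_\xi$ are supported in one set $\TT(K)$, and we take $G$ from Proposition \ref{P:complex}. Let $\pi_p(\xi)=|p(\xi)|e^{-Q_0(|\xi|)/2}$. There are $n^{o(1)}$ lattice points with $|\xi|\le r_0\xi_n$. By Lemma \ref{L:norm}(i), the sum of $\pi_p$ over the other lattice points is at most $n^{-1+o(1)}\|p\|$. Hence $\sum_\xi\pi_p(\xi)\le n^{o(1)}\|p\|$.

(i) Let $\tilde p$ be the symbol of $y^\BB$, and let $\bar\lambda=(\lambda_\xi+\lambda_{\xi'})/2$. Apply Lemma \ref{L:rep} to $\Theta-\Theta_\infty$ in both variables. Since $\phi_q$ is increasing, \eqref{E:E1} bounds the expectation in question by
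\[
n^{o(1)}\sum_{\xi,\xi'}\pi_p(\xi)\pi_{\tilde p}(\xi')\min_{1\le q\le3/2}n^{\phi_q(\bar\lambda)-\bar\lambda}.
\]
If $|\xi|,|\xi'|\le(1-\epsilon)\xi_n$, then $\bar\lambda\le1-\epsilon/2$ by \eqref{E:scale}, and a fixed $q$ slightly larger than one gains a factor $n^{-c}$. For the other pairs we take $q=1$. They contribute at most $n^{-\epsilon+o(1)}\|p\|\|\tilde p\|$, because both marked points are $\epsilon$-low. Lemma \ref{L:norm}(ii) gives the claim.

(ii) Apply Lemma \ref{L:rep} to $\nabla_\theta f$. By \eqref{E:E2},
\[
\E\big[\Theta(x^\AA,x^\AA)^{1/2};G\big]\le n^{o(1)}\sum_\xi\pi_p(\xi)\min_{1/2\le q\le1}n^{(\phi_q(\lambda_\xi)-\lambda_\xi)/2}.
\]
If $|\xi|\ge(1+\epsilon)\xi_n$, then $\lambda_\xi\ge1+\epsilon/2$, and a fixed $q$ slightly smaller than one gains a factor $n^{-c}$. The other terms contribute at most $n^{-\epsilon+o(1)}\|p\|$. We conclude again by Lemma \ref{L:norm}(ii). \qed

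\subsection{Proof of Theorem \ref{T:sine}}

For $\gamma>0$, the function $J_\gamma(r)=\gamma\log r-r^\kappa/\kappa$ increases strictly up to $r_\gamma=\gamma^{1/\kappa}$ and decreases strictly afterwards. Let $p$ be homogeneous of degree $m$. On a ray from the origin where $p\ne0$, compare the value of $|p|e^{-Q/2}$ at radius $r\xi_n$ with its value at radius $r_\gamma\xi_n$. By \eqref{E:scale}, for bounded $r$ the ratio is at most
\[
\exp\big(m_n(J_\gamma(r)-J_\gamma(r_\gamma)+o(1))\big),
\]
provided that either $m\le\gamma m_n$ and $r\ge r_\gamma$, or $m\ge\gamma m_n$ and $r\le r_\gamma$. Recall that $m_n\ge\log n$ for large $n$.

In case (i) take $\gamma=\alpha$, so that $r_\gamma<1$. Together with Lemma \ref{L:norm}(i) for $r\ge r_0$, the comparison shows that $x^\AA$ is $\epsilon$-low for some $\epsilon$ depending only on $\alpha$. In case (ii) take $\gamma=\alpha'$, so that $r_\gamma>1$ and $x^\AA$ is $\epsilon$-high. Both claims now follow from Proposition \ref{P:band} and Markov's inequality. \qed

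\subsection{Proof of Theorem \ref{T:uniform}}

We use the following result of Mhaskar and Saff \cite{MS}; see \cite[Theorems III.2.1, IV.1.3 and IV.5.1]{ST}.

\begin{lemma}\label{L:MS}
Let $w(r)=e^{-\pi|r|/2}$ or $w(r)=e^{-r^2}$.
\begin{itemize}
\item[(i)] For each $b>1$ there is $c>0$ such that $\sup_{|r|\ge b}|P|w^k\le e^{-ck}\sup_{|r|\le1}|P|w^k$ for all $k\ge1$ and all polynomials $P$ of degree at most $k$.
\item[(ii)] For each $0<b<1$ there are $k\ge1$ and a polynomial $P$ of degree at most $k$ such that $\sup_{|r|\le b}|P|w^k<\sup_{|r|\le1}|P|w^k$.
\end{itemize}
\end{lemma}

Take the first weight if $\kappa=1$ and the second if $\kappa=2$. In both cases $w(r)=\exp(-|r|^\kappa/(\kappa\alpha_L))$. Put $a=(\alpha/\alpha_L)^{1/\kappa}$ and $m=\lfloor\alpha m_n\rfloor$. By \eqref{E:scale}, for bounded $r\ge0$,
\begin{equation}\label{E:freud}
e^{-Q(r\xi_n)/2}=w(r/a)^m\,e^{o(m_n)}.
\end{equation}

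(i) Here $a<1$. Apply Lemma \ref{L:MS}(i) with $1<b<1/a$ on each line through the origin. By \eqref{E:freud} and Lemma \ref{L:norm}(i), all the marked points $x^\AA$ of order at most $m$ are $\epsilon$-low, for one $\epsilon>0$. Their coefficient vectors form a space of dimension $\binom{m+d}d=n^{o(1)}$, on which $\Theta_\infty$ is an inner product by Lemma \ref{L:norm}(ii). In an orthonormal basis, Proposition \ref{P:band}(i) bounds each entry of $\Theta-I$ by $n^{-c}$ in $L^1(G)$. Hence $\E[\sup_\AA|\rho(x^\AA)-1|;G]\le n^{-c+o(1)}$, and Markov's inequality applies.

(ii) Here $a>1$. Choose $1/a<b<1$, and take $k$ and $P$ from Lemma \ref{L:MS}(ii). We may assume that $P$ is real and even. To see this, raise $Pw^k$ to a power for which the ratio of the two suprema exceeds four. One of the even and odd parts of $\Re P$ and $\Im P$ then satisfies the strict inequality, and we square it, doubling $k$.

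Now
\[
p(\xi)=P\big(\xi_1/(a\xi_n)\big)^{\lfloor m/k\rfloor}
\]
is the symbol of a real operator $\AA$ of order at most $m$. By \eqref{E:freud} and the inequality $Q(|\xi|)\ge Q(|\xi_1|)$, we have $|p(\xi)|e^{-Q(|\xi|)/2}\le e^{-cm_n}\|p\|$ for $|\xi|\le ab\,\xi_n$. Since $ab>1$, the marked point $x^\AA$ is $\epsilon$-high for some $\epsilon>0$. Proposition \ref{P:band}(ii) and Markov's inequality complete the proof. \qed

\begin{thebibliography}{99}

\bibitem{Arora} S.~Arora, S.~S. Du, W.~Hu, Z.~Li, R.~Salakhutdinov, and R.~Wang. On exact computation with an infinitely wide neural net. In \emph{NeurIPS}, 2019.

\bibitem{Avron} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. In \emph{ICML}, 2017.

\bibitem{BK} F.~de~Avila Belbute-Peres and J.~Z. Kolter. Simple initialization and parametrization of sinusoidal networks via their kernel bandwidth. In \emph{ICLR}, 2023.

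\bibitem{BBM} G.~Ben~Arous, L.~V. Bogachev, and S.~A. Molchanov. Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields}, 132:579--612, 2005.

\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28:1099--1135, 2018.

\bibitem{Derrida} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24:2613--2626, 1981.

\bibitem{Gan} W.~Gan, Y.~Li, Q.~Lin, and Z.~Shi. Neural tangent kernel of neural networks with loss informed by differential operators. Preprint, 2025.

\bibitem{Gao} Y.~Gao, Y.~Gu, and M.~Ng. Gradient descent finds the global optima of two-layer physics-informed neural networks. In \emph{ICML}, 2023.

\bibitem{HD} J.~Hampton and A.~Doostan. Coherence motivated sampling and convergence analysis of least squares polynomial chaos regression. \emph{Comput. Methods Appl. Mech. Engrg.}, 290:73--97, 2015.

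\bibitem{HaninNica} B.~Hanin and M.~Nica. Finite depth and width corrections to the neural tangent kernel. In \emph{ICLR}, 2020.

\bibitem{Jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem{JinWu} B.~Jin and L.~Wu. The differential neural tangent kernel and its positivity. arXiv preprint, July 2026.

\bibitem{JinWuEig} B.~Jin and L.~Wu. On the extreme eigenvalues of the Gram matrix in physics-informed neural networks for the Poisson equation. arXiv:2608.22426, 2026.

\bibitem{LT} T.~Liang and H.~Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. \emph{J. Amer. Statist. Assoc.}, 117:1324--1337, 2022.

\bibitem{Lyu} Z.~Lyu. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357, 2026.

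\bibitem{MS} H.~N. Mhaskar and E.~B. Saff. Extremal problems for polynomials with exponential weights. \emph{Trans. Amer. Math. Soc.}, 285:203--234, 1984.

\bibitem{RahimiRecht} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NeurIPS}, 2007.

\bibitem{Raissi} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.

\bibitem{ST} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{Singh} P.~Singh and P.~Singh. Critical initialization destabilizes higher input derivatives in wide scalar-input networks. arXiv:2609.09244, 2026.

\bibitem{Sitzmann} V.~Sitzmann, J.~N.~P. Martel, A.~W. Bergman, D.~B. Lindell, and G.~Wetzstein. Implicit neural representations with periodic activation functions. In \emph{NeurIPS}, 2020.

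\bibitem{vBE} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem{WangYu} S.~Wang, X.~Yu, and P.~Perdikaris. When and why PINNs fail to train: a neural tangent kernel perspective. \emph{J. Comput. Phys.}, 449:110768, 2022.

\bibitem{Yang} G.~Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

\end{thebibliography}

\end{document}
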